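# A short proof of strong convergence theorems for equilibrium problems and quasi-ϕ-asymptotically nonexpansive mappings in smooth uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of two theorems of Zhao and He on the strong convergence of projection algorithms for a monotone equilibrium problem and a family of closed, asymptotically regular, quasi-ϕ-asymptotically nonexpansive mappings whose common solution set is nonempty and bounded. One elementary inequality treats the Mann step and the equilibrium step together. It replaces the resolvent calculus and all norm estimates for differences in the dual space. The Banach space need only be uniformly convex and smooth.

Key Words: Equilibrium problem, Quasi-ϕ-asymptotically nonexpansive mapping, Three-point identity, Strong convergence.

Mathematics Subject Classification: 47H09, 47H10, 47J25.

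## 1. Introduction

Consider a real Banach space $E$, a nonempty closed convex set $C\subset E$ and a function $f:C\times C\to\mathbb R$. The equilibrium problem asks for a point $u\in C$ with

$$f(u,z)\ge 0,\quad \forall z\in C. \tag{1.1}$$

We write $EP(f)$ for the set of such points, and $F(T)$ for the fixed point set of a mapping $T$. Problem (1.1) includes convex minimization and monotone variational inequalities; see Blum and Oettli [3]. We work under the usual hypotheses, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le 0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Takahashi and Zembayashi [13] approximated solutions of (1.1) that are also fixed by a relatively nonexpansive mapping. Each of their iterations consists of a Mann step, a regularized equilibrium problem and a projection. Zhao and He [15] extended this to families of quasi-ϕ-asymptotically nonexpansive mappings in uniformly convex and uniformly smooth spaces. They gave one algorithm of monotone hybrid type (compare [10]) and one of shrinking projection type [12].

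The proof in [15] has eight steps and quotes eight lemmas. It handles the equilibrium step through the resolvent of $f$, and the Mann step through a uniform convexity inequality in the dual space $E^*$. Uniform continuity of the duality mapping and of its inverse on bounded sets then carries the estimates between $E$ and $E^*$. Tools of the same kind appear in the recent work of Uba [14].

Parts of this argument have been shortened for related algorithms. Kimura and Takahashi [7] used Mosco convergence and weakened the assumptions on the space and on the coefficients. Liu, Chang and Zuo [8] treated equilibrium problems and quasi-ϕ-asymptotically nonexpansive mappings in the same class of spaces. Anh and Hieu [2, Theorem 3.1] avoid the dual convexity inequality, but retain the resolvent lemmas, the passage through $E^*$ and the separate results on convexity of the solution sets.

In this paper we do not separate the two steps. Averaging the three-point identity eliminates the intermediate Mann point and gives a single inequality, Lemma 2.4. This inequality shows that no solution is discarded by the algorithm, that the limit is a common fixed point, and that the limit solves (1.1). Closedness and convexity of the solution set then follow from the convergence. We obtain both theorems of [15] in full, for closed, asymptotically regular mappings and a nonempty bounded solution set as assumed there. Apart from textbook functional analysis, we quote only the KKM lemma, and only to show that the iterates exist.

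## 2. Preliminaries

From now on, $E$ is a smooth and uniformly convex real Banach space, $C\subset E$ is nonempty, closed and convex, and $f$ satisfies (A1)–(A4). Arrows between points of $E$ denote norm convergence.

The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use these textbook facts [11]: $E$ is reflexive, $J$ is a norm-to-weak\* continuous bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

Since $J$ is norm-to-weak\* continuous and preserves norms, $\phi$ is continuous on $E\times E$. The definition gives

$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2 \tag{2.1}$$

and, on expanding both sides, the three-point identity (see [4])

$$\phi(z,x)-\phi(z,u)=\phi(u,x)+2\langle z-u,Ju-Jx\rangle. \tag{2.2}$$

The generalized projection $\Pi_Dy$ of Alber [1] is the unique minimizer of $\phi(\cdot,y)$ on the set $D$. Its existence for nonempty closed convex $D$ is verified below.

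We call a mapping $T:C\to C$

(1) *quasi-ϕ-asymptotically nonexpansive* with sequence $\{k_n\}\subset[1,\infty)$ if $k_n\to1$, $F(T)\neq\emptyset$, and $\phi(p,T^nx)\le k_n\phi(p,x)$ for all $p\in F(T)$, $x\in C$ and $n\ge1$;

(2) *asymptotically regular* if $\sup_{x\in K}\|T^{n+1}x-T^nx\|\to0$ for every nonempty bounded $K\subset C$ (this is the sense used in [15]);

(3) *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$.

The first three lemmas are classical. We include their proofs so that no lemma of [15] has to be assumed.

**Lemma 2.1** (cf. [6]) *If $\{x_n\}$ is bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$. In particular, $\phi(x,y)=0$ only when $x=y$.*

**Proof.** By (2.1), and arguing by subsequences, we may assume that $\|x_n\|$ and $\|y_n\|$ have a common limit $c$. The case $c=0$ is trivial. If $c>0$, then

$$\|x_n+y_n\|\,\|y_n\|\ge\langle x_n+y_n,Jy_n\rangle\to2c^2$$

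forces $\|x_n+y_n\|\to2c$, and uniform convexity gives the claim. □

**Lemma 2.2** (Minty's argument, cf. [3, 9]) *Let $h:E\to\mathbb R$ be Gâteaux differentiable, and let $u\in C$ satisfy $f(z,u)\le h(z)-h(u)$ for all $z\in C$. Then $f(u,z)+\langle z-u,h'(u)\rangle\ge0$ for all $z\in C$.*

**Proof.** For $z_t=tz+(1-t)u$ with $0<t<1$, conditions (A1) and (A4) give

$$0=f(z_t,z_t)\le tf(z_t,z)+(1-t)\bigl(h(z_t)-h(u)\bigr).$$

Divide by $t$, let $t\downarrow0$ and use (A3). □

**Lemma 2.3** (cf. [3]) *For every $y\in E$ and $r>0$, some $u\in C$ satisfies*

$$f(u,z)+\frac1r\langle z-u,Ju-Jy\rangle\ge0,\quad\forall z\in C. \tag{2.3}$$

**Proof.** We use the KKM lemma in Fan's form [5]. It says that compact sets $K(z)$ in a Hausdorff topological vector space, indexed by the points $z$ of a nonempty subset, have a common point if the convex hull of any finitely many indices $z_j$ lies in $\bigcup_jK(z_j)$.

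Put $h=\phi(\cdot,y)/(2r)$ and $g(z,u)=f(z,u)+h(u)-h(z)$. Then $g$ satisfies (A1), (A2) and (A4). The set $K(z)=\{u\in C:g(z,u)\le0\}$ is closed and convex. It is also bounded, because $f(z,\cdot)$ has a continuous affine minorant and $h$ grows quadratically. Hence it is weakly compact. For a convex combination $u=\sum_j\lambda_jz_j$ of points of $C$,

$$0=g(u,u)\le\sum_j\lambda_jg(u,z_j)\le-\sum_j\lambda_jg(z_j,u),$$

so $u$ lies in some $K(z_j)$. Thus there is a point $u\in\bigcap_{z\in C}K(z)$, and Lemma 2.2 gives (2.3). □

Apply Lemma 2.3 with $f=0$ on a nonempty closed convex set $D$. By (2.2), the resulting point $u$ satisfies $\phi(z,u)+\phi(u,y)\le\phi(z,y)$ for $z\in D$. It is therefore the unique minimizer of $\phi(\cdot,y)$ on $D$, and we have

$$\phi(z,\Pi_Dy)+\phi(\Pi_Dy,y)\le\phi(z,y),\quad\forall z\in D. \tag{2.4}$$

The next lemma is the main tool. Note that neither $y$ nor $J$ appears in its conclusion.

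**Lemma 2.4** *Let $x,v\in E$, $\alpha\in[0,1]$, $r>0$ and $Jy=\alpha Jx+(1-\alpha)Jv$. If $u\in C$ satisfies (2.3), then for every $z\in C$,*

$$(1-\alpha)\phi(u,v)+2rf(z,u)\le\alpha\phi(z,x)+(1-\alpha)\phi(z,v)-\phi(z,u).$$

**Proof.** Write (2.2) for $x$ and for $v$, and average with weights $\alpha$ and $1-\alpha$. This shows that the right-hand side equals

$$\alpha\phi(u,x)+(1-\alpha)\phi(u,v)+2\langle z-u,Ju-Jy\rangle .$$

The first term is nonnegative. By (2.3) and (A2), the last is at least $-2rf(u,z)\ge2rf(z,u)$. □

## 3. Strong convergence theorems

We begin with the algorithm of [15, Theorem 3.1]. It starts there from $x_1=\Pi_Cx_0$ with $x_0\in C$, so $x_1=x_0$ and we omit $x_0$.

**Theorem 3.1** *Suppose that $E$ is a smooth and uniformly convex Banach space, $C\subset E$ is nonempty, closed and convex, and $f$ satisfies (A1)–(A4). For each $i$ in a nonempty set $I$, let $T_i:C\to C$ be closed, asymptotically regular and quasi-ϕ-asymptotically nonexpansive with sequence $\{k_{n,i}\}$. Suppose that*

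$$F=EP(f)\cap\bigcap_{i\in I}F(T_i)$$

*is nonempty and bounded. Let $r_{n,i}\ge a>0$ and $\alpha_{n,i}\in[0,1]$, with $\liminf_{n}\alpha_{n,i}<1$ for each $i$. Starting from $x_1\in C$ and $C_1=Q_1=C$, put for $n\ge1$*

$$\begin{cases}
y_{n,i}=J^{-1}\bigl(\alpha_{n,i}Jx_n+(1-\alpha_{n,i})JT_i^nx_n\bigr),\\
u_{n,i}\in C\ \text{with}\ f(u_{n,i},z)+\frac1{r_{n,i}}\langle z-u_{n,i},Ju_{n,i}-Jy_{n,i}\rangle\ge0,\ \ \forall z\in C,\\
C_{n+1,i}=\{z\in C:\phi(z,u_{n,i})\le\phi(z,x_n)+\varepsilon_{n,i}\},\\
C_{n+1}=\bigcap_{i\in I}C_{n+1,i},\\
Q_{n+1}=\{z\in Q_n:\langle x_n-z,Jx_1-Jx_n\rangle\ge0\},\\
x_{n+1}=\Pi_{C_{n+1}\cap Q_{n+1}}x_1,
\end{cases}\tag{3.1}$$

*where $\varepsilon_{n,i}=(1-\alpha_{n,i})(k_{n,i}-1)\sup_{p\in F}\phi(p,x_n)$. Then the iteration is well defined, $F$ is closed and convex, and $x_n\to\Pi_Fx_1$.*

**Proof.** When $i$ is fixed we drop it from the notation and write $v_n=T^nx_n$. Once $x_n$ is defined, $u_n$ exists by Lemma 2.3, and $\varepsilon_n$ is finite by (2.1). Lemma 2.4 gives, for all $z\in C$,

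$$(1-\alpha_n)\phi(u_n,v_n)+2r_nf(z,u_n)\le\alpha_n\phi(z,x_n)+(1-\alpha_n)\phi(z,v_n)-\phi(z,u_n). \tag{3.2}$$

For $p\in F$ we have $f(p,u_n)\ge0$ and $\phi(p,v_n)\le k_n\phi(p,x_n)$. Taking $z=p$ therefore yields

$$0\le(1-\alpha_n)\phi(u_n,v_n)\le\phi(p,x_n)-\phi(p,u_n)+\varepsilon_n. \tag{3.3}$$

Also, by (2.2), the inequality that defines $Q_{n+1}$ is the same as

$$\phi(z,x_n)+\phi(x_n,x_1)\le\phi(z,x_1). \tag{3.4}$$

The rest of the argument has four steps.

**Step 1.** *The iteration is well defined, and $F\subset C_n\cap Q_n$.*

The sets $C_n$ and $Q_n$ are cut out of $C$ by continuous affine inequalities in $z$, so they are closed and convex. Suppose that $F\subset C_n\cap Q_n$ and $x_n=\Pi_{C_n\cap Q_n}x_1$, as is true for $n=1$. Then (3.3) gives $F\subset C_{n+1}$, and (2.4) gives $F\subset Q_{n+1}$. In particular $x_{n+1}$ exists.

**Step 2.** *The sequence $\{x_n\}$ converges to some $w\in C$.*

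Put $d_n=\phi(x_n,x_1)$. Taking $z\in F$ in (3.4) shows that $\{d_n\}$ is bounded, and hence so is $\{x_n\}$. For $m>n$ we have $x_m\in Q_{n+1}$, so

$$0\le\phi(x_m,x_n)\le d_m-d_n .$$

Thus $\{d_n\}$ increases to a finite limit, and $\{x_n\}$ is a Cauchy sequence by Lemma 2.1.

**Step 3.** *The limit $w$ lies in $F$.*

Fix $i\in I$. Since $F$ and $\{x_n\}$ are bounded, $\varepsilon_n\to0$. As $x_{n+1}\in C_{n+1}$,

$$\phi(x_{n+1},u_n)\le\phi(x_{n+1},x_n)+\varepsilon_n\to0,$$

so $u_n\to w$ by Lemma 2.1.

For the rest of this step, let $n$ run through a subsequence on which $1-\alpha_n$ is bounded away from $0$. By continuity of $\phi$, the right-hand side of (3.3) tends to $0$. Hence $\phi(u_n,v_n)\to0$, and $v_n\to w$. Asymptotic regularity on the bounded set $\{x_n\}$ gives $Tv_n-v_n\to0$. Since $T$ is closed, $Tw=w$.

Now $x_n$, $u_n$ and $v_n$ all tend to $w$, so the right-hand side of (3.2) tends to $0$ for every $z\in C$. Using $r_n\ge a$ and (A4), we get

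$$f(z,w)\le\liminf_n f(z,u_n)\le0,\quad\forall z\in C.$$

Lemma 2.2 with $h=0$ gives $w\in EP(f)$. As $i$ was arbitrary, $w\in F$.

**Step 4.** *We have $w=\Pi_Fx_1$, and $F$ is closed and convex.*

For $p\in F$, letting $n\to\infty$ in (3.4) gives $\phi(p,w)+\phi(w,x_1)\le\phi(p,x_1)$. So $w$ is the unique minimizer of $\phi(\cdot,x_1)$ on $F$.

Finally, Steps 1–3 hold for every starting point in $C$. Choose $x_1$ in the closed convex hull of $F$. By Step 1, $x_1\in Q_{n+1}$, and (3.4) with $z=x_1$ forces $x_n=x_1$ for all $n$. Hence $x_1=w\in F$, so $F$ equals its closed convex hull. □

The same proof covers the shrinking projection algorithm of [15, Theorem 3.2].

**Theorem 3.2** *Keep the hypotheses of Theorem 3.1 and the definitions of $y_{n,i}$, $u_{n,i}$ and $\varepsilon_{n,i}$. Starting from $x_1\in C$ and $C_{1,i}=C_1=C$, put for $n\ge1$*

$$\begin{cases}
C_{n+1,i}=\{z\in C_{n,i}:\phi(z,u_{n,i})\le\phi(z,x_n)+\varepsilon_{n,i}\},\\
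C_{n+1}=\bigcap_{i\in I}C_{n+1,i},\\
x_{n+1}=\Pi_{C_{n+1}}x_1 .
\end{cases}$$

*Then the iteration is well defined and $x_n\to\Pi_Fx_1$.*

**Proof.** Inequalities (3.2) and (3.3) are unchanged. By (3.3) and induction, the sets $C_n$ are closed, convex and decreasing, and they contain $F$. By (2.4), inequality (3.4) holds on $C_n$, and hence on $C_{n+1}$. Steps 2–4 now apply with $C_{n+1}$ in place of $Q_{n+1}$. □

**Corollary 3.3** (Zhao and He [15, Theorems 3.1 and 3.2]) *Let $E$ be uniformly convex and uniformly smooth, and let $C$, $f$, $T_i$, $F$ and $r_{n,i}$ be as in Theorem 3.1. If $\alpha_{n,i}\in(0,1)$ and $\liminf_n\alpha_{n,i}(1-\alpha_{n,i})>0$ for each $i$, then both algorithms converge strongly to $\Pi_Fx_1$.*

**Proof.** A uniformly smooth space is smooth, and the condition on the coefficients implies $\limsup_n\alpha_{n,i}<1$. □

**Remark 3.4** The induction in Step 1, the Cauchy argument in Step 2, and the uses of asymptotic regularity and of Minty's argument in Step 3 are standard, and all occur in [15]. Lemma 2.4 is an averaged version of the three-point estimate for proximal steps of Chen and Teboulle [4]. For $\alpha=0$ and $z\in EP(f)$ it yields the resolvent inequality of [13].

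The simplification comes from keeping both terms on the left of (3.2), and from the last paragraph of Step 4. Together they remove the dual convexity inequality, the resolvent properties and the structure theorem for $F(T)$, that is, Lemmas 2.6, 2.8, 2.9 and 2.10 of [15]. They also remove every estimate of $y_{n,i}$ and every use of norm-to-norm continuity of $J$ or $J^{-1}$, which is why uniform smoothness is not needed.

**Remark 3.5** The condition $\liminf_n\alpha_n<1$ already appears in [7] for relatively nonexpansive mappings. The spaces in [7, 8] are reflexive and strictly convex, with the Kadec–Klee property and a Fréchet differentiable norm. They need not be uniformly convex, and we do not claim to recover the results of those papers.
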